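# ONLINE LEARNING MEETS CAUCHY–SCHWARZ: A SHORT PROOF OF THE REGRET BOUND FOR CLIP-FREE FTRL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits clip-free FTRL, the Adam-like online learner studied in *Online Learning meets Adam: The Road of Interpretable Adaptive Optimizer Design*. First, we prove the main theorem of that work, a discounted regret bound, by using one Cauchy–Schwarz estimate twice. The proof needs no FTRL inequality, step-size monotonicity, auxiliary clipping or telescoping sum. It also removes the growth assumption on the losses and lowers the constant from 3 to 2. Second, we give short, self-contained proofs of the two last iterate guarantees of the same work.

## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) can be viewed as an online learner that chooses the increments of an optimizer (Ahn et al., 2024). In this view, a bound on discounted regret yields a guarantee for non-convex optimization (Cutkosky et al., 2023; Zhang & Cutkosky, 2024). Ahn & Cutkosky (2024) obtained optimal rates in this way for β-FTRL, a discounted Follow-the-Regularized-Leader method with clipped increments.

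Anonymous (n.d.), hereafter [OLA], removes the clipping. Its main result, Theorem 4.2, bounds the discounted regret of the resulting learner. The proof derives four auxiliary properties of the update, invokes the FTRL regret lemma, splits each loss into a clipped part and a remainder, and telescopes the two parts separately.

We observe that the estimate which bounds the increments already bounds the regret. Our contributions are as follows.

- We prove Theorem 4.2 of [OLA] in a few lines, under weaker hypotheses and with a smaller constant (Section 4). This is our main result.
- We also prove the two remaining theorems of [OLA], Theorems 5.1 and 5.3, with smaller constants (Section 5). This part streamlines known arguments and is independent of Section 4.

### 1.1 Related work

The other proofs we know of discounted regret bounds for Adam rest on the analysis of scale-free FTRL (Orabona & Pál, 2018). Ahn et al. (2024) treat $\beta_2=\beta^2$, and [OLA] adapts their device of clipping the losses inside the proof. The closest later result is that of Nguyen (2025, Section 2), which covers $\beta^2\le\beta_2$ for scalar losses, with or without clipping. It replaces that device by two bounds on the FTRL stability term, a case distinction and two telescoping sums. Liu (2026) and Pang (2026) analyze bias-corrected Adam through FTRL, and Xie et al. (2026) treat a clip-free variant with extra damping. These works cover regimes beyond the theorem considered here, and our argument does not replace them there.

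Both of our ingredients are standard. Bounding Adam's update by Cauchy–Schwarz appears, for example, in Dereich et al. (2025, Lemma 2.3) and in Lemma 4.1 of [OLA] itself. Bounding regret by a distance times the sum of the loss norms is folklore. Our contribution is to notice that these two facts give the whole theorem.

## 2 PRELIMINARIES

All norms are Euclidean. In round $t$, a learner plays $\mathbf z_t\in\mathbb R^d$ and then observes a loss vector $\mathbf v_t$. Comparators satisfy $\|\mathbf u\|\le D$. Section 4 needs only the following definition.

**Definition 2.1** (Discounted regret). For $\beta\in(0,1)$,
$$\mathrm{Regret}^{[\beta]}_t(\mathbf u):=\sum_{s=1}^t\beta^{t-s}\langle\mathbf v_s,\mathbf z_s-\mathbf u\rangle .$$

Section 5 uses the optimization setting of Ahn & Cutkosky (2024).

**Assumption 2.2.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, and:

- $\Delta:=F(\mathbf x_0)-\inf F<\infty$ and $\|\nabla F\|\le G$;
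- $F(\mathbf y)-F(\mathbf x)=\int_0^1\langle\nabla F(\mathbf x+s(\mathbf y-\mathbf x)),\mathbf y-\mathbf x\rangle\,ds$ for all $\mathbf x,\mathbf y$;
- a stochastic gradient $\mathbf g$ at $\mathbf x$ satisfies $\mathbb E\mathbf g=\nabla F(\mathbf x)$ and $\mathbb E\|\mathbf g-\nabla F(\mathbf x)\|^2\le\sigma^2$.

**Definition 2.3** (Stationarity measure). For $\lambda>0$,
$$\|\nabla F(\mathbf x)\|^{[\lambda]}:=\inf\big\{\|\mathbb E\nabla F(\mathbf y)\|+\lambda\mathbb E\|\mathbf y-\mathbf x\|^2\big\},$$
where the infimum is over random vectors $\mathbf y$ with mean $\mathbf x$.

## 3 BACKGROUND: THE CONVERSION AND THE CLIPPED LEARNER

### 3.1 Discounted-to-nonconvex conversion

**Algorithm 1.** For $t=1,\dots,T$:

1. Obtain $\mathbf z_t$ from the learner.
2. Set $\mathbf x_t=\mathbf x_{t-1}+\rho_t\mathbf z_t$, with a fresh $\rho_t\sim\mathrm{Exp}(1)$.
3. Draw a fresh stochastic gradient $\mathbf g_t$ at $\mathbf x_t$, and give the learner $\mathbf v_t=\mathbf g_t$.

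We take $\mathbb E\|\mathbf z_t\|<\infty$ throughout, so that expected regrets are defined.

### 3.2 Online learning algorithm: β-FTRL

**Algorithm 2** (Ahn & Cutkosky, 2024). With $\mathrm{clip}_D$ the projection onto the ball of radius $D$, play
$$\mathbf z_t=-\mathrm{clip}_D\left(D\,\frac{\sum_{s<t}\beta^{-s}\mathbf v_s}{\sqrt{\sum_{s<t}\beta^{-2s}\|\mathbf v_s\|^2}}\right).$$
Here and in Algorithm 3, the increment is $\mathbf 0$ when the denominator vanishes. In particular, $\mathbf z_1=\mathbf 0$.

## 4 CLIP-FREE FTRL

We begin with the idea. The discounted sum $\sum_s\beta^{t-s}\|\mathbf v_s\|$ controls the numerator of Adam's update. Once the increments are bounded, it also controls the regret. So it suffices to compare this sum with Adam's denominator.

For $\beta,\beta_2\in(0,1)$, write
$$c:=\frac{1-\beta}{\sqrt{1-\beta_2}},\qquad Q_t:=\sqrt{\sum_{s=1}^t\beta_2^{t-s}\|\mathbf v_s\|^2}.$$

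**Algorithm 3** (Clip-free FTRL, [OLA]). Given $\eta>0$, play
$$\mathbf z_t=-\eta\,c\,\frac{\sum_{s=1}^{t-1}\beta^{t-1-s}\mathbf v_s}{Q_{t-1}}.$$
[OLA] skips zero losses, which means applying this formula to the list of nonzero past losses. Our proof works with or without skipping.

### 4.1 Discounted regret of clip-free FTRL

Theorem 4.2 of [OLA] assumes that, for some $a>1$,
$$1-\frac1{a(T-1)}<\beta_2<1,\qquad \beta_2<\beta<\sqrt{\beta_2},\qquad \max_{s<t}\|\mathbf v_s\|^2\le(a-1)\|\mathbf v_t\|^2. \tag{1}$$
With the choice $\eta=0.38D$ made in its proof, it concludes that
$$\mathrm{Regret}^{[\beta]}_T(\mathbf u)\le\frac{3D\sqrt{1-\beta_2}}{1-\beta}\,Q_T\qquad\text{for all }\|\mathbf u\|\le D. \tag{2}$$
The next lemma and theorem give the complete proof of a stronger statement.

**Lemma 4.1.** *If $\beta^2\le\beta_2$, then any vectors $\mathbf v_1,\dots,\mathbf v_t$ satisfy $\sum_{s=1}^t\beta^{t-s}\|\mathbf v_s\|\le\sqrt t\,Q_t$.*

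*Proof.* By Cauchy–Schwarz, the square of the left side is at most $t\sum_s\beta^{2(t-s)}\|\mathbf v_s\|^2\le tQ_t^2$. □

**Theorem 4.2** (Discounted regret of clip-free FTRL). *Let $\beta_2\le\beta\le\sqrt{\beta_2}$ and $(T-1)(1-\beta_2)\le1$. For arbitrary losses, every $t\le T$ and every $\|\mathbf u\|\le D$, Algorithm 3 satisfies*
$$\mathrm{Regret}^{[\beta]}_t(\mathbf u)\le\sqrt2\,(D+\eta)\,\frac{\sqrt{1-\beta_2}}{1-\beta}\,Q_t .$$

*Proof.* Since $\beta\ge\beta_2$, we have $c^2\le1-\beta_2$. Hence $c^2(T-1)\le1$ and $c^2T\le2$.

Each increment $\mathbf z_s$ with $s\le T$ is formed from at most $T-1$ losses. The triangle inequality and Lemma 4.1 therefore give $\|\mathbf z_s\|\le\eta c\sqrt{T-1}\le\eta$. Using Lemma 4.1 again,
$$\mathrm{Regret}^{[\beta]}_t(\mathbf u)\le(D+\eta)\sum_{s=1}^t\beta^{t-s}\|\mathbf v_s\|\le(D+\eta)\sqrt T\,Q_t\le\frac{\sqrt2\,(D+\eta)}{c}\,Q_t.\qquad\square$$

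The first two conditions in (1) imply the hypotheses of Theorem 4.2, and the third is not needed. For $\eta=0.38D$ we have $\sqrt2(D+\eta)<2D$, so **(2) holds with 2 in place of 3**. The original constant 3 holds for every $\eta\le D$.

**Remark 4.3** (Indexing). The statement in [OLA] prints the index $t$ on the left of (2), while its proof treats $t=T$. The version with any $t\le T$ on the left and $Q_T$ on the right follows as well, because under (1) the sequence $Q_t$ is nondecreasing:
$$Q_t^2-Q_{t-1}^2=\|\mathbf v_t\|^2-(1-\beta_2)Q_{t-1}^2\ge\big[1-(1-\beta_2)(T-1)(a-1)\big]\|\mathbf v_t\|^2\ge0 .$$

**Remark 4.4** (Tightness). In the worst case the proof loses only a constant factor. Take $T\ge2$, $\beta_2=1-\frac1{2T}$ and any $\beta\in(\beta_2,\sqrt{\beta_2})$, and let every $\mathbf v_t$ equal one unit vector $\mathbf e$. Then (1) holds with $a=2$. Since $\beta^k\ge\frac12$ for $k<T$, the choice $\eta=0.38D$ gives
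$$\mathrm{Regret}^{[\beta]}_T(-D\mathbf e)\ge(D-\eta)T/2=0.31\,DT.$$
On the other hand, $1-\beta\ge(1-\beta_2)/2$ and $Q_T\le\sqrt T$ give $Q_T/c\le2\sqrt2\,T$.

## 5 LAST ITERATE CONVERGENCE

We now turn to the other two theorems of [OLA]. There, "last iterate" refers to a distribution that favors recent iterates:
$$\mathbb P(\mathbf x_t)=\frac{\beta^{T-t}}{W},\qquad W:=\sum_{k=0}^{T-1}\beta^k=\frac{1-\beta^T}{1-\beta}.$$
Section 5.1 bounds the mean gradient under $\mathbb P$, and Section 5.2 specializes the bound to β-FTRL.

### 5.1 Guarantee of the conversion

Put $\mathbf M_t:=\sum_{s\le t}\beta^{t-s}\nabla F(\mathbf x_s)$ and $\mathbf u_t:=-D\mathbf M_t/\|\mathbf M_t\|$, with $\mathbf u_t:=\mathbf 0$ if $\mathbf M_t=\mathbf 0$. Write $R_t:=\mathrm{Regret}^{[\beta]}_t(\mathbf u_t)$. Let $w_t:=1-\beta$ for $t<T$, and $w_T:=1$.

**Theorem 5.1.** *Under Assumption 2.2, Algorithm 1 satisfies*
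$$\mathbb E\big\|\mathbb E_{\mathbb P}\nabla F(\mathbf x_t)\big\|\le\frac1{DW}\Big[\Delta+\sum_{t=1}^Tw_t\big(\mathbb ER_t+D\sigma\sqrt W\big)\Big]. \tag{3}$$

The argument is that of Ahn & Cutkosky (2024, Lemma 7), retaining only the last gradient term. The random scaling identity is due to Zhang & Cutkosky (2024).

*Proof.* Condition on the history up to the choice of $\mathbf z_t$, and let $\phi(s):=F(\mathbf x_{t-1}+s\mathbf z_t)$. Since $\phi'$ is bounded, Fubini's theorem gives
$$\mathbb E[\phi(\rho_t)-\phi(0)]=\int_0^\infty\phi'(s)e^{-s}\,ds=\mathbb E\phi'(\rho_t).$$
Thus $\mathbb E[F(\mathbf x_t)-F(\mathbf x_{t-1})]=\mathbb E\langle\mathbf g_t,\mathbf z_t\rangle$. Let $L_t:=\sum_{s\le t}\beta^{t-s}\langle\mathbf g_s,\mathbf z_s\rangle$, with $L_0=0$. Summing over $t$,
$$-\Delta\le\sum_{t=1}^T\mathbb E[L_t-\beta L_{t-1}]=\sum_{t=1}^Tw_t\,\mathbb EL_t .$$

Next let $\mathbf N_t:=\sum_{s\le t}\beta^{t-s}(\mathbf g_s-\nabla F(\mathbf x_s))$. Martingale differences are orthogonal, so $\mathbb E\|\mathbf N_t\|\le\sigma\sqrt W$. By the choice of $\mathbf u_t$,
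$$L_t=R_t+\langle\mathbf M_t+\mathbf N_t,\mathbf u_t\rangle\le R_t-D\|\mathbf M_t\|+D\|\mathbf N_t\|.$$
Substitute this into the previous display and discard the nonpositive terms $-w_tD\,\mathbb E\|\mathbf M_t\|$ for $t<T$. Since $\mathbb E_{\mathbb P}\nabla F(\mathbf x_t)=\mathbf M_T/W$, we obtain (3). □

To recover the form in [OLA], note that the right side of (3) is nonnegative, so we may divide it by $\beta$. Expanding the result bounds the left side by
$$\frac{(1-\beta)\Delta}{(1-\beta^T)\beta D}+\frac{(1-\beta)^{3/2}\sigma T}{\beta\sqrt{1-\beta^T}}+\frac{\sigma\sqrt{1-\beta}}{\sqrt{1-\beta^T}}+\frac{(1-\beta)^2}{(1-\beta^T)\beta D}\sum_{t=1}^T\mathbb ER_t+\frac{1-\beta}{(1-\beta^T)D}\,\mathbb ER_T .$$
This is Theorem 5.1 of [OLA], with $\sigma$ in place of $2(G+\sigma)$ in the second term and in place of $2\sigma$ in the third.

### 5.2 Last iterate guarantee for β-FTRL

We use the following known bound, which is reproved in Appendix A.

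**Lemma 5.2** (Ahn & Cutkosky, 2024, Theorem 9). *For all $\|\mathbf u\|\le D$, Algorithm 2 satisfies*
$$\mathrm{Regret}^{[\beta]}_t(\mathbf u)\le4D\sqrt{\sum_{s\le t}\beta^{2(t-s)}\|\mathbf v_s\|^2}.$$

As in the proof of Theorem 5.3 of [OLA], we set $\hat{\mathbf x}:=\mathbb E_{\mathbb P}[\mathbf x_t]$. We make explicit the expectation over the run, which that proof inherits from its Theorem 5.1.

**Theorem 5.3.** *Under Assumption 2.2, run Algorithm 1 with β-FTRL, $T\ge2$ and $\beta=1-1/T$. For all $\lambda>0$,*
$$\mathbb E\|\nabla F(\hat{\mathbf x})\|^{[\lambda]}\le\lambda(DT)^2+\frac{2\Delta}{DT}+\frac{15(G+\sigma)}{\sqrt T}.$$

For $D$ of order $1-\beta$, this is the bound $\mathcal O(\lambda+\Delta)+24(G+\sigma)/\sqrt T$ of [OLA], with 15 in place of 24.

*Proof.* We have $\sum_tw_t\le2$, and Bernoulli's inequality gives $W\ge\sum_{k<T}(1-k/T)\ge T/2$. Lemma 5.2 and Jensen's inequality give $\mathbb ER_t\le4D(G+\sigma)\sqrt W$. By (3),
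$$\mathbb E\big\|\mathbb E_{\mathbb P}\nabla F(\mathbf x_t)\big\|\le\frac{\Delta}{DW}+\frac{10(G+\sigma)}{\sqrt W}\le\frac{2\Delta}{DT}+\frac{15(G+\sigma)}{\sqrt T}.$$
Since $\mathbf z_1=\mathbf 0$ and $\|\mathbf z_t\|\le D$,
$$\mathbb E\,\mathbb E_{\mathbb P}\|\mathbf x_t-\hat{\mathbf x}\|^2\le\mathbb E\,\mathbb E_{\mathbb P}\|\mathbf x_t-\mathbf x_0\|^2\le D^2\,\mathbb E\Big(\sum_{t=2}^T\rho_t\Big)^2=D^2T(T-1).$$
Taking $\mathbf y\sim\mathbb P$ in Definition 2.3 completes the proof. □

## 6 DISCUSSION

The regret theorem for clip-free FTRL follows from Cauchy–Schwarz alone. The short proof also makes two limitations of the theorem visible.

- **The bound does not certify learning.** The proof uses only $\|\mathbf z_t\|\le\eta$, so (2) also holds for the learner that always plays $\mathbf 0$. In the example of Remark 4.4, clip-free FTRL has regret of order $DT$, whereas Lemma 5.2 guarantees at most $4D\sqrt T$ for β-FTRL. The two guarantees are therefore of different orders.
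- **Adam's default parameters are not covered.** Inequality (2) is false for $\beta=0.9$ and $\beta_2=0.999$. At $T=1$ the worst-case regret is $D\|\mathbf v_1\|$, while the right side is below $0.95D\|\mathbf v_1\|$ for $\mathbf v_1\ne\mathbf 0$.

## ETHICS STATEMENT

This work is purely mathematical and involves no data or human subjects.

## REFERENCES

Kwangjun Ahn and Ashok Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024. arXiv:2405.18199.

Kwangjun Ahn, Zhiyu Zhang, Yunbum Kook, and Yan Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024. arXiv:2402.01567.

Anonymous [OLA]. Online learning meets Adam: The road of interpretable adaptive optimizer design. Manuscript under double-blind review, n.d.

Ashok Cutkosky, Harsh Mehta, and Francesco Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

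Steffen Dereich, Robin Graeber, Arnulf Jentzen, and Adrian Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv:2509.10476, 2025.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Zijian Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

Quan Nguyen. How to set $\beta_1,\beta_2$ in Adam: An online learning perspective. arXiv:2510.03478, 2025.

Francesco Orabona and Dávid Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

Yijiang Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.

Yan-Feng Xie, Yu-Jie Zhang, Peng Zhao, and Zhi-Hua Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. *ICML*, 2026. arXiv:2602.08372.

Qinzi Zhang and Ashok Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024. arXiv:2405.09742.

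## A TECHNICAL PROOFS

### A.1 Proof of Lemma 5.2

This is the usual FTRL argument, written as an induction. It is used only in Theorem 5.3.

*Proof.* By scaling, assume $D=1$. Put
$$\mathbf h_t:=\beta^{-t}\mathbf v_t,\qquad \mathbf H_t:=\sum_{s\le t}\mathbf h_s,\qquad r_t:=\sqrt{\sum_{s\le t}\|\mathbf h_s\|^2},\qquad S_t(\mathbf u):=\sum_{s\le t}\langle\mathbf h_s,\mathbf z_s-\mathbf u\rangle.$$
We claim that $S_t(\mathbf u)\le r_t\big(3+\frac12\|\mathbf u\|^2\big)$ for all $\|\mathbf u\|\le1$. Multiplying by $\beta^t$ then gives the lemma.

The claim is trivial when $r_t=0$, which includes $t=0$. Suppose that $r_t>0$ and that the claim holds at $t-1$. Let $\delta:=\|\mathbf u-\mathbf z_t\|\le2$.

Since $\mathbf z_t$ is the projection of $-\mathbf H_{t-1}/r_{t-1}$ onto the unit ball,
$$\langle\mathbf H_{t-1},\mathbf z_t-\mathbf u\rangle\le r_{t-1}\langle\mathbf z_t,\mathbf u-\mathbf z_t\rangle=\tfrac12r_{t-1}\big(\|\mathbf u\|^2-\|\mathbf z_t\|^2-\delta^2\big).$$
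This also holds when $r_{t-1}=0$, as then $\mathbf H_{t-1}=\mathbf 0$. By Young's inequality and $\|\mathbf h_t\|^2=r_t^2-r_{t-1}^2$,
$$\langle\mathbf h_t,\mathbf z_t-\mathbf u\rangle\le\tfrac12r_t\delta^2+\frac{\|\mathbf h_t\|^2}{2r_t}\le\tfrac12r_t\delta^2+(r_t-r_{t-1}).$$
Adding these two bounds to the induction hypothesis at the comparator $\mathbf z_t$ gives
$$
\begin{aligned}
S_t(\mathbf u)&=S_{t-1}(\mathbf z_t)+\langle\mathbf H_{t-1}+\mathbf h_t,\mathbf z_t-\mathbf u\rangle\\
&\le r_{t-1}\big(3+\tfrac12\|\mathbf u\|^2\big)+(r_t-r_{t-1})\big(1+\tfrac12\delta^2\big)\\
&\le r_t\big(3+\tfrac12\|\mathbf u\|^2\big).\qquad\square
\end{aligned}
$$
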